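# A short proof of the product formula theorem for structural imsets

Claude

*Autonomous unpublished manuscript*

Studený showed that a probability measure on a finite product space has the conditional independence structure described by a regular structural imset if and only if its marginals satisfy the corresponding product formula. This note gives a short self-contained proof of his theorem, with all four of its equivalent conditions. The proof covers every structural imset and allows zero probabilities. Its one delicate implication comes from counting zero factors and needs neither regularity nor induction.

AMS classification: 68T30, 62B10.

## INTRODUCTION

Structural imsets describe structures of conditional independence (CI) by integer-valued set functions; see [5,6] for the theory and [3] for a review. The main theorem of Studený's paper [4] shows that such a description amounts to a single product formula for the marginals. This connection has been used, for example, to obtain factorizations for graphical models [1].

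The difficulty lies in deriving the formula from the CI-statements. Each statement is an equation between products of marginal probabilities, and the formula results from multiplying these equations and cancelling common factors. Those factors may be zero. In [4] this obstacle is handled by two auxiliary classes of sets and a hypothesis called *regularity*. Regularity is reduced there by induction to another condition, which is checked by cases for at most four variables. The general case is left as a conjecture.

The closest earlier work is the monograph [6, Chapter 4], where the theorem is proved without regularity, and for all measures with finite multiinformation. I describe that proof from memory, not having checked it against the text. A count with the indicator of an upward closed class selects one suitable elementary summand of the imset. An induction then builds a chain of classes leading from the first auxiliary class to the second, and this chain justifies the cancellation.

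Thus the contribution here is the proof, not the statement. The point is to apply such a count directly to the sets whose marginal probability vanishes. If any factor of any equation is zero, then both sides of the product formula turn out to be zero, so nothing has to be cancelled (Lemma 2). The auxiliary classes, regularity, the selection of a summand and the induction all become unnecessary.

The idea of multiplying the equations, the use of a maximal set and the arguments for the three easier implications come from [4]. All are given in full below, and no result from the literature is assumed.

## NOTATION AND BASIC ARRANGEMENTS

The set $N$ is finite with at least two elements, $\exp N$ is its power set and $\mathcal U=\{S\subset N;\ \operatorname{card}S\ge 2\}$. The symbol $\subset$ permits equality, $AB$ means $A\cup B$, and $\mathbb N=\{1,2,\dots\}$. The function $\delta_T$ on $\exp N$ equals 1 at $T$ and 0 elsewhere. The scalar product of functions on a finite set is written $\langle\cdot,\cdot\rangle$, and $w_+,w_-$ are the positive and negative parts of a function $w$.

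For $p:\exp N\to[0,\infty)$ and a nonnegative integer-valued function $w$ on $\exp N$ put
$$p^{\,w}=\prod_{S\subset N}p(S)^{w(S)},\qquad\text{where }0^0=1.$$
Finally, $T(N)$ is the set of triplets $\langle A,B,C\rangle$ of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$.

## 1. IMSETS AND PRODUCT FORMULAS

This section recalls the concepts of [4] that enter the theorem. An example then shows why cancellation needs an argument.

**Def. 1** (imset, natural extension)
An *imset* is a function $u:\mathcal U\to\mathbb Z$. Its *natural extension* is the extension $\bar u:\exp N\to\mathbb Z$ satisfying
$$\sum_{S\subset N}\bar u(S)=0\qquad\text{and}\qquad\sum_{S\ni r}\bar u(S)=0\quad\text{for all }r\in N.\tag{1.1}$$

The second condition determines $\bar u$ on singletons, and the first then determines $\bar u(\emptyset)$. So $\bar u$ exists, is unique and depends linearly on $u$. For $t=\langle A,B,C\rangle\in T(N)$ the function
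$$d_t=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}$$
satisfies (1.1). Hence it is the natural extension of its restriction to $\mathcal U$, which is denoted by $i(t)$.

**Def. 2** (structural imset and its dependency model)
A triplet $\langle A,B,C\rangle$ is *elementary* iff $A$ and $B$ are singletons. An imset $u$ is *structural* iff
$$n\cdot\bar u=d_{t_1}+\dots+d_{t_k}\tag{1.2}$$
for some $n\in\mathbb N$ and elementary triplets $t_j=\langle A_j,B_j,C_j\rangle$. Repetitions and $k=0$ are allowed. The *dependency model* $I_u$ consists of those $t\in T(N)$ for which $l\cdot u-i(t)$ is structural for some $l\in\mathbb N$.

Taking $l=n$ shows that
$$t_1,\dots,t_k\in I_u.\tag{1.3}$$

**Def. 3** (conditional independence, product formula)
A *probability measure over* $N$ is a probability measure $P$ on a product $X=\prod_{r\in N}X_r$ of nonempty finite sets. Let $P^S$ be its marginal for $S$, and let $x_S$ be the projection of $x\in X$. Put $p_x(S)=P^S(x_S)$, with $p_x(\emptyset)=1$.

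a) $P$ *obeys* $\langle A,B,C\rangle\in T(N)$ iff
$$p_x(ABC)\,p_x(C)=p_x(AC)\,p_x(BC)\qquad\text{for all }x\in X.\tag{1.4}$$
A subset of $T(N)$ is a *submodel of the CI-structure of* $P$ iff $P$ obeys all its triplets.

b) $P$ *satisfies the product formula given by* an imset $u$ iff $p_x^{\,\bar u_+}=p_x^{\,\bar u_-}$ for all $x\in X$.

Clearly
$$p_x(S)\ge p_x(T)\ge P(x)\qquad\text{whenever }S\subset T\subset N.\tag{1.5}$$

**Example**
Let $N=\{1,2,3\}$ and $P(0,0,0)=P(1,1,1)=\frac12$. Then $P$ obeys $\langle 1,2,3\rangle$ and $\langle 1,3,2\rangle$. Multiply the first equation (1.4) by the second with its sides exchanged. Formal cancellation gives $p_x(12)\,p_x(3)=p_x(13)\,p_x(2)$, which at $x=(0,0,1)$ reads $\frac14=0$. So cancellation can fail for a difference of functions $d_t$. Section 3 shows that it cannot fail for a sum.

## 2. MULTIINFORMATION

This section defines compliance with an imset and proves the classical inequality for conditional mutual information (cf. [2]).

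**Def. 4** (compliance)
The *entropic function* $H$ and the *multiinformation function* $M$ of $P$ are given for $S\subset N$ by
$$H(S)=-\sum_{x,\,P(x)>0}P(x)\ln p_x(S),\qquad M(S)=\sum_{r\in S}H(\{r\})-H(S).$$
Let $m$ be the restriction of $M$ to $\mathcal U$. The measure $P$ *complies with* an imset $u$ iff $\langle m,u\rangle=0$.

Since $M$ vanishes outside $\mathcal U$, the second condition in (1.1) gives, for every imset $u$,
$$\langle m,u\rangle=\langle M,\bar u\rangle=-\langle H,\bar u\rangle=\sum_{x,\,P(x)>0}P(x)\,\ln\prod_{S\subset N}p_x(S)^{\bar u(S)}.\tag{2.1}$$
In particular, the three forms of compliance used in [4] agree.

**Lemma 1**
For every $t\in T(N)$ one has $\langle m,i(t)\rangle\ge0$, and equality implies that $P$ obeys $t$. Moreover, $\langle m,v\rangle\ge0$ for every structural imset $v$.

**Proof:** Let $t=\langle A,B,C\rangle$ and $R=P^{ABC}$. On the domain of $R$ put
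$$Q(y)=P^{AC}(y_{AC})\,P^{BC}(y_{BC})\,/\,P^C(y_C),$$
with $Q(y)=0$ if $P^C(y_C)=0$. Summing $Q$ over $y_A$ and $y_B$ gives $P^C(y_C)$, so $Q$ is a probability measure. It is positive wherever $R$ is. By (2.1) and the inequality $\ln s\ge 2(1-s^{-1/2})$ for $s>0$,
$$\langle m,i(t)\rangle=\sum_{y,\,R(y)>0}R(y)\ln\frac{R(y)}{Q(y)}\ \ge\ 2-2\sum_y\sqrt{R(y)Q(y)}=\sum_y\Big(\sqrt{R(y)}-\sqrt{Q(y)}\Big)^2.$$
Thus $\langle m,i(t)\rangle\ge0$, and equality forces $R=Q$. This gives (1.4) where $p_x(C)>0$, and elsewhere both sides of (1.4) vanish. The last claim follows from (1.2). ∎

## 3. COUNTING ZERO FACTORS

The next lemma is the core of the proof. It concerns one set function and involves no probability.

**Lemma 2**
Let $u$ be a structural imset with decomposition (1.2). Suppose that $p:\exp N\to[0,\infty)$ satisfies
$$p(S)=0\ \text{ and }\ S\subset T\quad\Longrightarrow\quad p(T)=0,\tag{3.1}$$
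$$p(A_jB_jC_j)\,p(C_j)=p(A_jC_j)\,p(B_jC_j)\qquad\text{for }j=1,\dots,k.\tag{3.2}$$
Then $p^{\,\bar u_+}=p^{\,\bar u_-}$.

**Proof:** By (1.2), $n\cdot\bar u(S)$ is the number of occurrences of $S$ on the left-hand sides of (3.2) minus the number of its occurrences on the right-hand sides. If no factor in (3.2) is zero, multiply the equations, cancel and take the $n$-th root.

Otherwise, among the sets that occur in (3.2) and at which $p$ vanishes, choose $T$ maximal under inclusion. We show that both products are zero.

I. $p^{\,\bar u_+}=0$.
The set $T$ is not $A_jC_j$ or $B_jC_j$ for any $j$, since by (3.1) $p$ would then vanish at the strictly larger set $A_jB_jC_j$. So $T$ occurs only on the left, and $\bar u(T)>0$.

II. $p^{\,\bar u_-}=0$.
*Each equation (3.2) has at least as many zero factors on the right as on the left.* Indeed, if $p(C_j)=0$, then all four factors vanish by (3.1). If $p(C_j)>0$, then the left side has at most one zero factor, and when it has one the equation forces one on the right. Adding these counts over $j$ gives
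$$\sum_{S,\ p(S)=0}n\cdot\bar u(S)\le0.$$
The term for $T$ is positive by I. Hence $\bar u(S)<0$ for some $S$ with $p(S)=0$. ∎

The rest of this section is not needed for the theorem. It shows that the regularity conjecture of [4] is also a special case of Lemma 2.

**Def. 5** (regularity)
For a structural imset $u$, let $\mathcal A_u$ consist of all subsets of sets with $\bar u<0$, and let $\mathcal B_u$ consist of all subsets of sets with $\bar u>0$. Call $u$ *regular* iff every class $\mathcal E\subset\mathcal B_u$ with the following properties equals $\mathcal B_u$:

[a] $\mathcal E$ is closed under taking subsets;

[b] $\mathcal A_u\subset\mathcal E$;

[c] if $K,L\in\mathcal E$ and $\langle K\setminus L,\,L\setminus K,\,K\cap L\rangle\in I_u$, then $K\cup L\in\mathcal E$.

**Consequence**
All structural imsets are regular.

**Proof:** Let $p$ be the indicator of such a class $\mathcal E$. Then (3.1) holds by [a]. If $A_jC_j$ and $B_jC_j$ both belong to $\mathcal E$, then both sides of (3.2) equal 1 by (1.3), [c] and [a]. Otherwise both sides equal 0 by [a]. Lemma 2 and [b] give $p^{\,\bar u_+}=p^{\,\bar u_-}=1$. So $\mathcal E$ contains every set with $\bar u>0$, and $\mathcal E=\mathcal B_u$ by [a]. ∎

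## 4. THE EQUIVALENCE THEOREM

The two lemmas now yield the main theorem of [4], without its regularity hypothesis.

**THEOREM**
For a probability measure $P$ over $N$ (with finite domain $X$) and any structural imset $u$, the following are equivalent:

(a) $P$ satisfies the product formula given by $u$;

(b) $\prod_{S\subset N}P^S(x_S)^{\bar u(S)}=1$ for every $x\in X$ with $P(x)>0$;

(c) $P$ complies with $u$;

(d) $I_u$ is a submodel of the CI-structure of $P$.

**Proof:**

(a)⇒(b). If $P(x)>0$, then $p_x$ is strictly positive by (1.5), so the product formula can be divided by its right-hand side.

(b)⇒(c). Every logarithm in (2.1) is zero.

(c)⇒(d). Let $t\in I_u$ and choose $l\in\mathbb N$ such that $v=l\cdot u-i(t)$ is structural. Then
$$0=l\cdot\langle m,u\rangle=\langle m,v\rangle+\langle m,i(t)\rangle.$$
By Lemma 1 both terms are nonnegative. Hence $\langle m,i(t)\rangle=0$, and $P$ obeys $t$ by the same lemma.

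(d)⇒(a). Fix a decomposition (1.2) and $x\in X$. The function $p_x$ satisfies (3.1) by (1.5). It satisfies (3.2) by (1.3) and (d). Lemma 2 gives $p_x^{\,\bar u_+}=p_x^{\,\bar u_-}$. ∎

**Remark** The step (d)⇒(a) is equally short for densities. Let $P$ have a density with respect to a product $\mu$ of $\sigma$-finite measures, with finite-valued marginal densities $f_S$ and $f_\emptyset=1$. For $S\subset T$, Tonelli's theorem shows that $f_T$ vanishes $\mu$-almost everywhere on $\{f_S=0\}$. Conditional independence means that (1.4), written with densities, holds $\mu$-almost everywhere. So under (d), Lemma 2 applies to $p(S)=f_S(x_S)$ outside a finite union of null sets, and the product formula holds $\mu$-almost everywhere.

## CONCLUSIONS

The equivalence theorem rests on two elementary facts. The nonnegativity of conditional mutual information leads from the product formula to the CI-statements. For the way back, a CI-equation never has more zero factors on the left than on the right. This second fact is additive, so it passes at once to every structural imset, and no ordering of the elementary summands is required.

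## REFERENCES

1. B. Andrews, G. F. Cooper, T. S. Richardson and P. Spirtes, The m-connecting imset and factorization for ADMG models, arXiv:2207.08963 (2022).
2. T. M. Cover and J. A. Thomas, Elements of Information Theory, Wiley, New York, 1991.
3. T. Kashimura, T. Sei, A. Takemura and K. Tanaka, Cones of elementary imsets and supermodular functions: a review and some new results, in Harmony of Gröbner Bases and the Modern Industrial Society (2012) 117–152; arXiv:1109.2408.
4. M. Studený, Description of conditional independence structures by means of imsets: a connection with product formula validity, in Uncertainty in Intelligent Systems (B. Bouchon-Meunier, L. Valverde and R. R. Yager, eds.) 179–194, Elsevier, Amsterdam, 1993.
5. M. Studený, Description of structures of stochastic conditional independence by means of faces and imsets, 2nd part: basic theory, International Journal of General Systems 23 (1995) 201–219.
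6. M. Studený, Probabilistic Conditional Independence Structures, Springer, London, 2005.
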